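\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\That}{\hat{\mathcal{T}}}
\newcommand{\Tbar}{\bar{\mathcal{T}}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\m}{\boldsymbol{m}}
\newcommand{\TV}{\mathrm{TV}}

\title{\Large\bf Path Steering as Importance Resampling:\\
A Short Proof of the TreeG Guarantee in Diffusion and Flow Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sample-then-select guidance steers a diffusion or flow model without gradients. The main theorem of Guo, Yang, Yuan and Wang states that one step of their algorithm TreeG-SC approximates the conditional transition, for both continuous and discrete data. We give a short proof based on one identity for weighted samples, with Hoeffding's inequality as the only concentration tool. The proof also yields more. In the discrete case one lookahead sample per candidate suffices, no Lipschitz hypothesis is needed, and the standard masking rate has no discretization error. In the continuous case the Gaussian data may have any covariance, and the bound is deterministic. That bound concerns the law of the returned state, since the weighted empirical measure cannot approach a Gaussian in $\ell_1$. The same argument covers the companion algorithm TreeG-SD, whose stated discrete sample size we show to be too small and correct.
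\end{abstract}

\section{Introduction}

Training-free guidance adapts a pretrained generative model to an objective during sampling. When the objective has no gradient, one can still propose several next states, score them, and keep one \citep{huang,li}. \citet{guo} organize such methods into the framework TreeG. Their main theorem (their Theorem~1) says that one resampling step of TreeG-SC, which branches on the next state, lands within $\varepsilon$ of the conditional transition. Their Theorem~2 is a companion result for TreeG-SD, which branches on the clean destination.

The original proof, the only one we know, rests on three auxiliary lemmas. In the discrete case it separately controls the time step, the Monte Carlo lookahead and the resampling, and it assumes that the posterior is Lipschitz in time. Most of this can be avoided.

\textbf{One identity controls the selection step.} Multiplying the selection error by the average weight turns it into an average of independent centered variables. Taking its expectation gives the continuous bound, and applying Hoeffding's inequality gives the discrete one.

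\textbf{The lookahead needs no separate analysis.} We regard a candidate and its noisy score as a single random pair. Only the conditional mean of the score then affects the distribution being sampled. The score never has to be accurate, so no uniform estimate over states or perturbation lemma is required.

\textbf{The remaining bias has a closed form.} In the continuous case it is a shift of a Gaussian mean. In the discrete case it is a product of two factors of order $\Delta t$. It vanishes for identity covariance and for the standard masking rate, respectively.

\textbf{Contributions.}
\begin{itemize}
\item We prove the main theorem with explicit constants and weaker hypotheses (Sec.~\ref{sec:current}). The whole proof is App.~\ref{app:lemma}--\ref{app:current}. The continuous part is read as a statement about the law of the output, for the reason given in Sec.~\ref{sec:framework}.
\item We obtain the guarantee for TreeG-SD from the same lemma (Sec.~\ref{sec:destination}). Its discrete part is false with the stated sample size of order $\varepsilon^{-2/D}$, and we prove it with the sharp order $\varepsilon^{-2}$.
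\end{itemize}

\section{Related Work}

\textbf{Derivative-Free Guidance.} The algorithms, the targets and the questions studied here are those of \citet{guo}, who build on \citet{huang} and \citet{li}. Comparing the output with a reweighted proposal is also their idea. Our contribution is a shorter way to carry out that comparison.

\textbf{Importance Resampling.} The selection rule is sampling importance resampling \citep{rubin}, and we claim no novelty for Lemma~\ref{lem:select}. The unbiasedness behind it underlies particle Metropolis--Hastings \citep{andrieu}; see \citet[Eq.~(12)]{deligiannidis}. Sharper rates for the output law are known \citep{agapiou,shin}, and \citet{verdun} give a short Kullback--Leibler bound by Jensen's inequality. We do not need these results. That unbiased noisy weights preserve the target is the principle of random-weight particle filters \citep{fearnhead}. Nested weights are used for discrete diffusion by \citet{chanchu}.

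\textbf{On Discrete Models.} The guided rate matrix is due to \citet{nisonoff} and is an instance of Doob's $h$-transform; see also \citet{wu}. The masked posterior is known to be independent of time \citep{ou,gat}. \citet{lin} prove an entrywise high-probability bound for a self-normalized estimate of the guided rate, which is close to our Theorem~\ref{thm:destination}(b).

\section{Preliminaries}

\textbf{Notations.} Time runs from noise at $0$ to data at $1$. Fix $t<1$, the next time $t'=t+\Delta t$, and the current state $\x$. For a signed measure $\nu$, $\|\nu\|_1$ is the total mass of $|\nu|$, and on a finite set $\|\nu\|_\infty=\max_{\z}|\nu(\z)|$. We write $\TV(P,Q)=\frac12\|P-Q\|_1$, and $\mathbf e_{\z}$ for the point mass at $\z$. Unsubscripted norms are Euclidean or operator norms. Throughout, $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$.

\subsection{Diffusion and Flow Models}

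As in \citet{guo}, the model is perfect: it supplies the true score, or samples from the true posterior of the clean data.

\textbf{Diffusion Models.} The noisy state is $\x_t=\sqrt{\bar\alpha_t}\,\x_1+\sqrt{1-\bar\alpha_t}\,\xi$ with $\xi\sim\N(0,I)$. Abbreviate
\[
a=\bar\alpha_t,\qquad b=\bar\alpha_{t'},\qquad \alpha_t=a/b,\qquad \sigma^2=1-\alpha_t,\qquad 0<a<b\le1,
\]
and let $\x_{1|t}(\z)=\E[\x_1\mid \x_t=\z]$. The unguided step \citep{ho} is $\T=\N(\m,\sigma^2I)$, where
\[
\m=\frac{\x+\sigma^2\nabla\log p_t(\x)}{\sqrt{\alpha_t}}=c_1\x+c_2\x_{1|t}(\x),\qquad
c_1=\frac{\sqrt{\alpha_t}(1-b)}{1-a},\quad c_2=\frac{\sqrt b\,\sigma^2}{1-a}.
\]

\textbf{Flow Models.} Data lie in $\mathcal X=[S]^D$ with $S\ge2$. At time $t$ each coordinate is independently visible with probability $t$ and masked otherwise \citep{campbell}. There are $n=(S+1)^D\le|\mathcal X|^2$ states. If $\z$ has $k$ masks, its likelihood given $\x_1$ is $t^{D-k}(1-t)^k$ when $\x_1$ agrees with its visible coordinates, and zero otherwise. The factor involving $t$ cancels in Bayes' rule. So the posterior $p(\cdot\mid\z)$ is the data law conditioned on the visible coordinates, and \emph{it does not depend on time}. We assume $\x$ is compatible with the data, and fix any posterior at incompatible states.

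Let $R$ be any rate matrix and $\lambda=\sum_{\z\ne\x}R(\x,\z)$. The unguided step is $\T(\z)=R(\x,\z)\Delta t$ for $\z\ne\x$, with the remaining mass $1-\lambda\Delta t\ge0$ at $\x$. The \emph{standard rate} only fills masks. If $\x^{d\to j}$ is $\x$ with its masked coordinate $d$ set to $j$, then
\[
R(\x,\x^{d\to j})=p(x_1^{(d)}=j\mid\x)/(1-t).
\]

\subsection{Objective}

The objective $f_y$ defines a likelihood $p(y\mid\x_1)\propto e^{f_y(\x_1)}$. The target $\T^*=\T(\cdot\mid\x,y)$ is the step taken with the conditional score or rate.

In the continuous case the data law is $\N(\boldsymbol\mu,\Sigma)$ with $\Sigma\succ0$, the objective is $f_y(\z)=\g^\top\z$, and
\begin{equation}\label{eq:target-c}
\T^*=\N\big(\m+\sigma^2\alpha_t^{-1/2}\,\nabla_{\x}\log p_t(y\mid\x),\ \sigma^2I\big).
\end{equation}
In the discrete case let $0<B_{\min}\le e^{f_y}\le B_{\max}$ and $\kappa=B_{\max}/B_{\min}$. Put $h(\z)=\E[e^{f_y(\x_1)}\mid\z]\in[B_{\min},B_{\max}]$, which is proportional to $p_t(y\mid\z)$. Then
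\begin{equation}\label{eq:target-d}
\T^*(\z)=\frac{h(\z)}{h(\x)}\,\T(\z)\quad\text{for }\z\ne\x,
\end{equation}
with the remaining mass at $\x$. These are the kernels used in the original proof. App.~\ref{app:variants} treats other conventions.

\section{Path Steering as Importance Resampling}\label{sec:framework}

With an active set of size one, a TreeG step draws $K$ independent copies $(X_k,W_k)$ of a candidate $X$ and its value $W>0$. It returns $X_k$ with probability proportional to $W_k$. Three distributions describe this step:
\[
\That=\frac{\sum_kW_k\,\mathbf e_{X_k}}{\sum_kW_k},\qquad
\Tbar=\E\,\That,\qquad
\pi(F)=\frac{\E[W\mathbf 1_F(X)]}{\E W}.
\]
Here $\That$ is the law of the output given the candidates and their values, $\Tbar$ is its unconditional law, and $\pi$ is the \emph{tilt} of $X$ by $W$.

The discrete theorem of \citet{guo} concerns $\That$, and so does ours. Their continuous theorem cannot concern $\That$: a finitely supported measure is always at $\ell_1$ distance $2$ from a Gaussian. We therefore prove it for $\Tbar$. That bound is deterministic, so it holds with probability $1-\delta$ for every $\delta$.

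The following lemma (proof in App.~\ref{app:lemma}) reduces each guarantee to computing $\pi$.

\begin{lemma}\label{lem:select}
For every $K\ge1$ the following hold.\\
\textbf{(i)} If $v=\operatorname{Var}(W)/(\E W)^2$ is finite, then $\|\Tbar-\pi\|_1\le\sqrt{v/K}$.\\
\textbf{(ii)} If $X$ takes at most $n$ values and $B_{\min}\le W\le B_{\max}$, then with probability at least $1-\delta$,
\[
\|\That-\pi\|_\infty\le\kappa\sqrt{\frac{\log(2n/\delta)}{2K}}.
\]
\end{lemma}

\section{Guarantees for the Two Designs}

\subsection{Selecting among Current States}\label{sec:current}

TreeG-SC proposes $X\sim\T$. Its continuous value is $W=\exp f_y(\x_{1|t'}(X))$. Its discrete value is $W=\frac1N\sum_{i=1}^Ne^{f_y(Y^i)}$, where $Y^1,\dots,Y^N$ are drawn independently from $p(\cdot\mid X)$. Define
\[
H_c=\Sigma\big(c\Sigma+(1-c)I\big)^{-1}\quad(0<c\le1),\qquad G=\max(1,\|\Sigma\|)\,\|\g\|.
\]
The main theorem (proof in App.~\ref{app:current}) is as follows.

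\begin{theorem}\label{thm:current}
One resampling step of TreeG-SC with an active set of size one satisfies the following.

\noindent\textbf{(a, Continuous)} For every $K\ge1$,
\[
\|\Tbar-\T^*\|_1\le\sqrt{\frac{e^{\sigma^2G^2}-1}{K}}+\sigma\|(H_b-H_a)\g\|.
\]
The second term is zero if $\Sigma=I$. For every $\Sigma$, the error is below $\varepsilon$ whenever $4\sigma G\le\varepsilon$.

\noindent\textbf{(b, Discrete)} For all $K,N\ge1$, with probability at least $1-\delta$,
\[
\|\That-\T^*\|_\infty\le\kappa\sqrt{\frac{\log(2n/\delta)}{2K}}+(\kappa\lambda\Delta t)^2.
\]
The second term can be deleted for the standard rate. For every rate, the bound is below $\varepsilon$ whenever $K\ge2\kappa^2\varepsilon^{-2}\log(2n/\delta)$ and $2\kappa\lambda\Delta t\le\sqrt\varepsilon$.
\end{theorem}

This contains Theorem~1 of \citet{guo}. In (a) they require $\alpha_t=1-O(\varepsilon^2)$, which is our condition on $\sigma$, and also $K=\Theta(\varepsilon^{-2}\log(1/\delta))$. In (b) they require $K,N=\Theta(\varepsilon^{-2}\log(|\mathcal X|/\delta))$ and $\Delta t=O(\varepsilon)$. These imply our conditions, because $n\le|\mathcal X|^2$ and $\varepsilon\le\sqrt\varepsilon$. The hidden constants depend on $\|\g\|$, $\kappa$ and the rate, as they do in the original proof, which takes $\Sigma=I$.

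\subsection{Selecting among Destination States}\label{sec:destination}

TreeG-SD draws a destination $Y$, moves toward it, and uses the value $W=e^{f_y(Y)}$. In the continuous case,
\[
Y\sim\N(\x_{1|t}(\x),\rho I),\qquad X\mid Y\sim\N(c_1\x+c_2Y,\tau I).
\]
In the discrete case we use the standard rate. Then $Y\sim p(\cdot\mid\x)$, and $X$ copies each masked coordinate from $Y$ independently with probability $\Delta t/(1-t)$. Let $\T^\circ$ be the law of $X$ when $Y$ is drawn from $p(\cdot\mid\x,y)$ instead. This is the exact conditional transition of the masking process. Its coordinate marginals are the targets in the original proof. We obtain the following (proof in App.~\ref{app:destination}).

\begin{theorem}\label{thm:destination}
One resampling step of TreeG-SD with an active set of size one satisfies the following for every $K\ge1$.

\noindent\textbf{(a, Continuous)} If $\Sigma=I$, $\rho=1-a$ and $\tau=\sigma^2(1-b)/(1-a)$, then
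\[
\|\Tbar-\T^*\|_1\le\sqrt{(e^{\rho\|\g\|^2}-1)/K}.
\]
\noindent\textbf{(b, Discrete)} With probability at least $1-\delta$,
\[
\|\That-\T^\circ\|_\infty\le\kappa\sqrt{\log(2n/\delta)/(2K)}.
\]
\end{theorem}

Part (a) gives error below $\varepsilon$ with $K=O(\varepsilon^{-2})$ for fixed $\g$. The original restatement prints $\rho=1-\alpha_t$, but its calculation uses $1-\bar\alpha_t$, as we do. Part (b) needs $K$ of order $\varepsilon^{-2}$, whereas $\varepsilon^{-2/D}$ was claimed. App.~\ref{app:counter} shows that these differences are unavoidable.

\section{Conclusion}

The one-step guarantees of TreeG follow from one resampling identity and a computation of the tilted law. Treating the lookahead as part of the random weight removes the Monte Carlo analysis. The Gaussian and masking structures then give the remaining bias explicitly.

\begin{thebibliography}{99}\small
\bibitem[Agapiou et al.(2017)]{agapiou} S.~Agapiou, O.~Papaspiliopoulos, D.~Sanz-Alonso, and A.~M. Stuart. Importance sampling: Intrinsic dimension and computational cost. \emph{Statistical Science}, 32(3), 2017.
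\bibitem[Andrieu et al.(2010)]{andrieu} C.~Andrieu, A.~Doucet, and R.~Holenstein. Particle Markov chain Monte Carlo methods. \emph{J. R. Stat. Soc. B}, 72(3), 2010.
\bibitem[Campbell et al.(2024)]{campbell} A.~Campbell, J.~Yim, R.~Barzilay, T.~Rainforth, and T.~Jaakkola. Generative flows on discrete state-spaces: Enabling multimodal flows with applications to protein co-design. \emph{ICML}, 2024.
\bibitem[Chanchu et al.(2026)]{chanchu} L.~Y. Chanchu, H.~Abdulsamad, and C.~A. Naesseth. Discrete diffusion inference-time control with nested sequential Monte Carlo. arXiv:2608.20123, 2026.
\bibitem[Deligiannidis et al.(2024)]{deligiannidis} G.~Deligiannidis, P.~E. Jacob, E.~M. Khribch, and G.~Wang. On importance sampling and independent Metropolis--Hastings with an unbounded weight function. arXiv:2411.09514, 2024 (version of November 2026).
\bibitem[Fearnhead et al.(2008)]{fearnhead} P.~Fearnhead, O.~Papaspiliopoulos, and G.~O. Roberts. Particle filters for partially observed diffusions. \emph{J. R. Stat. Soc. B}, 70(4), 2008.
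\bibitem[Gat et al.(2024)]{gat} I.~Gat et al. Discrete flow matching. arXiv:2407.15595, 2024.
\bibitem[Guo et al.(2025)]{guo} Y.~Guo, Y.~Yang, H.~Yuan, and M.~Wang. Training-free guidance beyond differentiability: Scalable path steering with tree search in diffusion and flow models. arXiv:2502.11420, 2025.
\bibitem[Ho et al.(2020)]{ho} J.~Ho, A.~Jain, and P.~Abbeel. Denoising diffusion probabilistic models. \emph{NeurIPS}, 2020.
\bibitem[Hoeffding(1963)]{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.
\bibitem[Huang et al.(2024)]{huang} Y.~Huang et al. Symbolic music generation with non-differentiable rule guided diffusion. \emph{ICML}, 2024.
\bibitem[Li et al.(2024)]{li} X.~Li et al. Derivative-free guidance in continuous and discrete diffusion models with soft value-based decoding. arXiv:2408.08252, 2024.
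\bibitem[Lin et al.(2025)]{lin} H.~Lin, S.~Li, H.~Ye, Y.~Yang, S.~Ermon, Y.~Liang, and J.~Ma. TFG-Flow: Training-free guidance in multimodal generative flow. \emph{ICLR}, 2025.
\bibitem[Mayrink Verdun et al.(2025)]{verdun} C.~Mayrink Verdun, A.~Oesterling, H.~Lakkaraju, and F.~P. Calmon. Soft best-of-$n$ sampling for model alignment. arXiv:2505.03156, 2025.
\bibitem[Nisonoff et al.(2024)]{nisonoff} H.~Nisonoff, J.~Xiong, S.~Allenspach, and J.~Listgarten. Unlocking guidance for discrete state-space diffusion and flow models. arXiv:2406.01572, 2024.
\bibitem[Ou et al.(2024)]{ou} J.~Ou et al. Your absorbing discrete diffusion secretly models the conditional distributions of clean data. arXiv:2406.03736, 2024.
\bibitem[Rubin(1987)]{rubin} D.~B. Rubin. Comment on ``The calculation of posterior distributions by data augmentation''. \emph{J. Amer. Statist. Assoc.}, 82, 1987.
\bibitem[Shin et al.(2026)]{shin} S.~Shin, J.~Pang, and K.-S. Jun. Uniform race: Parameter-free approximate rejection sampling. arXiv:2609.34639, 2026.
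\bibitem[Wu et al.(2026)]{wu} J.~Wu, Q.~Zhu, W.~Wu, Z.~Ye, M.~Chen, and H.~Liu. D-DOIT: Training-free adaptation of discrete diffusion via Doob's $h$-transform. arXiv:2610.04938, 2026.
\end{thebibliography}

\appendix

\section{Limitations}

Like the original results, ours concern one step of a perfect model, with selection by resampling. They do not address ranking or larger active sets. Also, once $\sigma G$ or $\kappa\lambda\Delta t$ is $O(\varepsilon)$, even the unguided step is $O(\varepsilon)$-close to the target. The benefit of guidance appears in the explicit bounds. For $\Sigma=I$, and for the standard rate, they tend to zero as $K$ grows at a \emph{fixed} step size.

\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:select}}\label{app:lemma}

We use Hoeffding's inequality \citep{hoeffding} in this form. The average of $K$ independent centered variables, each confined to an interval of length $B$, exceeds $u$ in absolute value with probability at most $2e^{-2Ku^2/B^2}$.

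\begin{proof}
Rescaling $W$ and its bounds changes none of $\That,\pi,v,\kappa$, so assume $\E W=1$. Let $\bar W=\frac1K\sum_kW_k$. For every measurable set $F$,
\begin{equation}\label{eq:identity}
\bar W\big(\That(F)-\pi(F)\big)=\frac1K\sum_{k=1}^KW_k\big(\mathbf 1_F(X_k)-\pi(F)\big).
\end{equation}
The summands are independent, and they are centered by the definition of $\pi$.

\textbf{(i)} Taking expectations in \eqref{eq:identity} gives $\E[\bar W\That]=\pi$. Since $\That$ has mass one,
\[
\|\Tbar-\pi\|_1=\big\|\E[(1-\bar W)\That]\big\|_1\le\E|1-\bar W|\le\sqrt{v/K}.
\]

\textbf{(ii)} Take $F=\{\z\}$. Each summand lies in $[-B_{\max}\pi(\z),\,B_{\max}(1-\pi(\z))]$, an interval of length $B_{\max}$, and $\bar W\ge B_{\min}$. Hoeffding's inequality gives
\[
\PP\big(|\That(\z)-\pi(\z)|>u\big)\le2e^{-2Ku^2/\kappa^2}.
\]
Sum over the $n$ states and take $u=\kappa\sqrt{\log(2n/\delta)/(2K)}$.
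\end{proof}

\subsection{Proof of Theorem~\ref{thm:current}}\label{app:current}

\begin{proof}
\textbf{Proof of (a).} Completing the square shows that
\begin{equation}\label{eq:tilt}
\text{tilting }\N(\boldsymbol w,s^2I)\text{ by }e^{\boldsymbol u^\top\z}\text{ gives }\N(\boldsymbol w+s^2\boldsymbol u,s^2I),\quad\text{with }v=e^{s^2\|\boldsymbol u\|^2}-1.
\end{equation}
Given a noisy state $\z$ at level $\bar\alpha=c$, the clean sample is Gaussian with mean $\boldsymbol\mu+\sqrt c\,H_c(\z-\sqrt c\,\boldsymbol\mu)$ and a covariance independent of $\z$. Taking $c=a$ gives $p_t(y\mid\z)\propto e^{\sqrt a\,\g^\top H_a\z}$, and taking $c=b$ gives $W\propto e^{\sqrt b\,\g^\top H_bX}$. By \eqref{eq:target-c} and \eqref{eq:tilt},
\begin{equation}\label{eq:two}
\T^*=\N(\m+\sigma^2\sqrt b\,H_a\g,\ \sigma^2I),\qquad
\pi=\N(\m+\sigma^2\sqrt b\,H_b\g,\ \sigma^2I).
\end{equation}
An eigenvalue $\theta$ of $\Sigma$ gives the eigenvalue $\theta/(c\theta+1-c)\le\max(1,\theta)$ of $H_c$. Hence $\|H_c\g\|\le G$ and $v\le e^{\sigma^2G^2}-1$.

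Two Gaussians with covariance $\sigma^2I$ and means $\sigma d$ apart have $\ell_1$ distance $2\PP(|\N(0,1)|\le d/2)\le d$. Thus $\|\pi-\T^*\|_1\le\sigma\|(H_b-H_a)\g\|$, and Lemma~\ref{lem:select}(i) gives the stated bound. If $\Sigma=I$, then $H_a=H_b=I$. If $4\sigma G\le\varepsilon$, then $e^{\sigma^2G^2}-1\le2\sigma^2G^2$, and the bound is at most $(\sqrt2+2)\sigma G<\varepsilon$.

\medskip
\textbf{Proof of (b).} For every $N$ we have $B_{\min}\le W\le B_{\max}$ and $\E[W\mid X]=h(X)$. Therefore $\pi(\z)=h(\z)\T(\z)/\E h(X)$. Put $\gamma=\E h(X)/h(\x)$. By \eqref{eq:target-d}, $\T^*=\gamma\pi$ away from $\x$. Both $\T^*$ and $\pi$ have total mass one, so
\[
\T^*-\pi=(\gamma-1)(\pi-\mathbf e_{\x}).
\]
Any ratio of two values of $h$ lies in $[1/\kappa,\kappa]$, and $\PP(X\ne\x)=\lambda\Delta t$. Hence
\[
|\gamma-1|\le\E\Big|\frac{h(X)}{h(\x)}-1\Big|\le\kappa\lambda\Delta t,\qquad
\|\pi-\mathbf e_{\x}\|_\infty=\sum_{\z\ne\x}\pi(\z)\le\kappa\lambda\Delta t.
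\]
So $\|\T^*-\pi\|_\infty\le(\kappa\lambda\Delta t)^2$, and Lemma~\ref{lem:select}(ii) gives the stated bound. Under the conditions on $K$ and $\Delta t$, it is at most $\varepsilon/2+\varepsilon/4$.

For the standard rate, the tower rule gives $\sum_jp(x_1^{(d)}=j\mid\x)\,h(\x^{d\to j})=h(\x)$ for each masked $d$. Thus $\gamma=1$ and $\pi=\T^*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:destination}}\label{app:destination}

\begin{proof}
The value depends only on $Y$. Tilting therefore changes the law of $Y$ and preserves the law of $X$ given $Y$.

\textbf{Proof of (a).} By \eqref{eq:tilt}, the tilted destination is $\N(\x_{1|t}(\x)+\rho\g,\rho I)$, and $v=e^{\rho\|\g\|^2}-1$. So $\pi=\N(\m+c_2\rho\g,(\tau+c_2^2\rho)I)$. Now
\[
c_2\rho=\sigma^2\sqrt b,\qquad \tau+c_2^2\rho=\sigma^2\,\frac{1-b+b\sigma^2}{1-a}=\sigma^2.
\]
Hence $\pi=\T^*$ by \eqref{eq:two}, and Lemma~\ref{lem:select}(i) applies.

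\textbf{Proof of (b).} By Bayes' rule the tilted destination has law $p(\cdot\mid\x,y)$. Hence $\pi=\T^\circ$, and Lemma~\ref{lem:select}(ii) applies.
\end{proof}

\section{Discussion on Conventions}\label{app:variants}

The algorithms and proofs of \citet{guo} follow slightly different conventions. We check here that Theorem~\ref{thm:current} does not depend on the choice. Nothing in this section is used in the proofs above.

\textbf{Time of evaluation.} If the continuous value is computed at time $t$, replace $\sqrt b\,H_b$ by $\sqrt a\,H_a$ in $\pi$. The second term of Theorem~\ref{thm:current}(a) becomes $\sigma(\sqrt b-\sqrt a)\|H_a\g\|\le\sigma^3G$, and $4\sigma G\le\varepsilon$ still suffices.

\textbf{Perturbed proposals and values.} In the discrete case, suppose that $X\sim\T'$ and $\E[W\mid X]=h'(X)$, with $W$ still in $[B_{\min},B_{\max}]$. Call the new tilt $\pi'$, and set $\phi=\mathbf 1_{\{\z\}}-\pi(\z)$. Then $\E_{\T}[h\phi]=0$, and $h\phi$ ranges in an interval of length $B_{\max}$. Hence
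\begin{equation}\label{eq:stable}
|\pi'(\z)-\pi(\z)|=\frac{|\E_{\T'}[h'\phi]|}{\E_{\T'}h'}\le\frac{\|h'-h\|_\infty}{B_{\min}}+\kappa\,\TV(\T',\T).
\end{equation}
This covers two variants.
\begin{itemize}
\item \emph{Coordinatewise Euler steps.} Let $\kappa\lambda\Delta t\le1$. Updating coordinates independently leaves mass at least $1-\lambda\Delta t$ at $\x$. It gives each one-coordinate move at least $1-\lambda\Delta t$ times its mass under $\T$. Thus $\TV(\T',\T)\le(\lambda\Delta t)^2$. The same count applies to the target, whose total rate is at most $\kappa\lambda$. So the bound in Theorem~\ref{thm:current}(b) grows by at most $2(\kappa\lambda\Delta t)^2$. For the standard rate, this count also gives $\TV(\T^\circ,\T^*)\le(\lambda\Delta t)^2$.
\item \emph{Shared lookahead samples.} Suppose equal candidates share one $N$-sample estimate $h'$. Condition on the table of these estimates and apply Lemma~\ref{lem:select}(ii). By Hoeffding's inequality and a union bound, \eqref{eq:stable} adds at most $\kappa\sqrt{\log(2n/\delta)/(2N)}$, outside a further event of probability $\delta$. The original choice of $N$ therefore suffices.
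\end{itemize}

\textbf{Inexact lookahead.} For any values in $[B_{\min},B_{\max}]$, under either Euler convention, both $\pi'$ and the target put mass at least $1-\kappa\lambda\Delta t$ at $\x$. So they differ by at most $\kappa\lambda\Delta t$ in $\ell_\infty$. The original statement, with $\Delta t=O(\varepsilon)$, thus holds even if the lookahead samples its coordinates independently.

\section{Counterexamples for Destination Sampling}\label{app:counter}

\textbf{The exponent $2/D$ is false.} Let the data be uniform on $\{1,2\}^D$ and let $e^{f_y(\z)}=z^{(1)}/2$. Mask only the first coordinate of $\x$, and take $\Delta t=1-t$. Then $X=Y$, and $\T^\circ=\T^*$ gives mass $2/3$ to $\x^{1\to2}$. The mass of this state under $\That$ is
\[
\psi(U)=\frac{2U}{1+U},\qquad KU\sim\mathrm{Bin}(K,1/2).
\]
We have $\psi(1/2)=2/3$ and $\psi'\ge1/2$ on $[0,1]$. So an error below $\varepsilon$ forces $|KU-K/2|<2K\varepsilon$. Each binomial atom has mass at most $K^{-1/2}$, so this event has probability at most $(4K\varepsilon+1)/\sqrt K$. That tends to zero if $K\to\infty$ and $K\varepsilon^2\to0$. In particular it does so for $K=\Theta(\varepsilon^{-2/D})$ with fixed $\delta$ and $D\ge2$.

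Passing to $\Tbar$ does not rescue the claim. Since $\psi''\le-1/2$, we have $2/3-\E\psi(U)\ge\operatorname{Var}(U)/4=1/(16K)$. For $D\ge3$ this exceeds $\varepsilon$ once $\varepsilon$ is small.

\textbf{The covariance and $\rho$ cannot be arbitrary.} In general the mean of $\pi$ is $\m+c_2\rho\g$, while that of $\T^*$ is $\m+c_2(1-a)H_a\g$. For $\g\ne0$, equality requires $\g$ to be an eigenvector of $\Sigma$, and it requires $\rho=1-a$ when $\Sigma=I$. If the means differ, Lemma~\ref{lem:select}(i) shows that the error has a positive limit as $K\to\infty$.

\textbf{The dependence on $\g$ must be exponential.} In the setting of Theorem~\ref{thm:destination}(a), every candidate has law $\T$, so $\Tbar\le K\T$. Let $s=\sigma\sqrt b\,\|\g\|>0$. The half-space beyond the mean of $\T^*$ in direction $\g$ has $\T^*$-mass $1/2$ and $\T$-mass at most $e^{-s^2/2}/2$. Hence $\|\Tbar-\T^*\|_1\ge1-Ke^{-s^2/2}$.

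\textbf{One must average over the destinations.} Conditioning only on the $Y_k$ gives a Gaussian mixture $Q$ when $b<1$, so the objection about finite support no longer applies. Even so, $K=\Theta(\varepsilon^{-2}\log(1/\delta))$ does not suffice for $Q$. Take $D=1$ and $\g=1$, write $Y_k=\x_{1|t}(\x)+\sqrt\rho\,\xi_k$, and consider the event
\[
\sqrt\rho\,\xi_1\ge2\log K,\qquad \sum_{k\ge2}e^{\sqrt\rho\,\xi_k}\le2Ke^{\rho/2}.
\]
By independence, the Gaussian tail and Markov's inequality, it has probability at least $e^{-O(\log^2K)}$. On this event the first component of $Q$ has weight at least $K/(K+2e^{\rho/2})$, and its mean tends to infinity with $K$. So $\|Q-\T^*\|_1>1$ for large $K$. The claim with $\varepsilon=1$ would bound this probability by $\delta=e^{-\Theta(K)}$, which is impossible as $\delta\to0$.

\end{document}
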